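# Regularized two-stage submodular maximization under streaming: nearly tight bounds for signed regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract** In regularized two-stage submodular maximization, a summary of at most $\ell$ elements is selected from a stream. Each of $m$ monotone submodular functions then uses at most $k$ of them and pays a shared modular cost $c$. For $c\ge0$, Yang, Xu, Guo and Zhang report a one-pass guarantee of the form $\rho\cdot\text{utility}-\text{cost}$ with constant $\rho$. We show that no such guarantee is possible in memory nearly linear in $\ell$ when $c$ may be negative. Even for additive utilities, a coefficient $\rho\le1/2$ requires storing $\Omega(\rho\ell)\cdot m^{\Omega(\rho^2/\log(1/\rho))}$ elements. In particular, polylogarithmic memory overhead forces $\rho=O(\log\log m/\sqrt{\log m})$. The same bounds hold for $c\ge0$ if every function must use exactly $k$ elements. For signed costs, we also prove that the exponent $1/2$ is optimal. Given $\ell\ge2k$, bounded integer data and unrestricted computation, a deterministic one-pass algorithm with polylogarithmic overhead achieves $\rho=\Omega((\log 2mk)^{-1/2-\varepsilon})$ for every fixed $\varepsilon>0$.

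**Keywords** submodular maximization, streaming model, two-stage, signed regularizer, memory lower bound

## 1 Introduction

One summary of a large dataset often has to serve many purposes. For example, an image service may keep $\ell$ images and show each user the $k$ of them that suit that user best. Balkanski et al. [1] modeled such tasks as two-stage submodular maximization. Yang et al. [2] added a modular regularizer $c$, shared by all users, and studied the problem

$$\max_{S\subseteq\mathcal V,\ |S|\le\ell}G(S),\qquad G(S)=\frac1m\sum_{i\in[m]}\ \max_{T\subseteq S,\ |T|\le k}[f_i(T)-c(T)],\tag{1}$$

where the $n$ elements of $\mathcal V$ arrive in a stream. For an optimal summary $S^*$ with optimal second-stage sets $S_i^*$, they seek the guarantee

$$G(S)\ge\frac1m\sum_{i\in[m]}[\rho f_i(S_i^*)-c(S_i^*)].\tag{2}$$

They report $\rho=0.2996$ under the assumption $c\ge0$.

A regularizer can also reward elements, for instance images of high quality. For one function and offline access, the sign is no obstacle: the coefficient $1-1/e$ is attainable for every modular $c$, up to a small additive error [3, 4]. We ask how much of (2) survives in a stream when the sign restriction is removed.

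### 1.1 Our contributions

Let $\Delta$ bound the absolute values of the integer data. Call an algorithm *semi-streaming* if it stores $\ell\cdot\mathrm{polylog}(nm\Delta)$ elements.

- **Lower bound.** Every constant coefficient needs $\Omega(\ell\, m^{\delta})$ stored elements for some $\delta>0$ (Theorem 1). A one-pass semi-streaming algorithm has $\rho=O(\log\log m/\sqrt{\log m})$ on an infinite family of instances (Corollary 1). The instances have additive utilities, $\ell=2k$ and $k\le m\le k^2$. Randomization and unlimited computation are allowed.
- **Algorithm.** For $\ell\ge2k$ and arbitrary monotone submodular utilities, a deterministic one-pass semi-streaming algorithm achieves $\rho=\Omega_\varepsilon((\log 2mk)^{-1/2-\varepsilon})$ (Theorem 2 and Corollary 3). It uses exhaustive search, and its purpose is to show that the lower bound has the right exponent.

Thus, for signed regularizers and $\ell\ge2k$, a coefficient $\Omega((\log 2mk)^{-\beta})$ is attainable in one semi-streaming pass for every $\beta>1/2$ and for no $\beta<1/2$. The lower bound also holds for non-negative costs if $|T|\le k$ is replaced by $|T|=k$ (Corollary 2).

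### 1.2 Related work

Without a regularizer, Stan et al. [5] gave an offline $(1-e^{-2})/2$-approximation for the two-stage problem, and Mitrovic et al. [6] gave a one-pass $1/(6+\varepsilon)$-approximation. The closest work is [2]. Its Theorem 1, as printed, has a factor below $1/6$, and we could not recover $0.2996$ from it. Nothing below depends on either value.

For one function, signed regularizers were studied offline by Sviridenko et al. [3], Feldman [4], and Bodek and Feldman [7]. For $c\ge0$, Kazemi et al. [8] and Nikolakaki et al. [9] obtained the one-pass coefficient $(3-\sqrt5)/2-\varepsilon$.

For one function without costs, the one-pass threshold under a cardinality constraint is $1/2$ [10, 11]. Hajiaghayi et al. [12] recently determined the thresholds for matroid and knapsack constraints, which are also constants. To our knowledge, $1/2$ was the best published streaming barrier for (2), with either sign of $c$.

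Several of our tools are adapted from earlier work. Thresholding comes from [10], scaled costs from [8, 9], and summing gains over functions from [2, 6]. Revealing late which early elements matter is standard in streaming lower bounds [11, 12]. Lemma 3 counts sequences like those defining the eluder dimension [13], using an entropy version of the dyadic argument of [14, 15]. Lemma 5 is a variant of the correlation-gap argument in [16].

**Organization.** Section 2 fixes the model and Section 3 proves the lower bound. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 concludes.

## 2 Preliminaries

Write $f(e\mid T)=f(T+e)-f(T)$. Each $f_i$ is monotone and submodular, with $f_i(\emptyset)=0$. The function $c$ is modular, and $r=-c$ is the *reward*. A function defined on elements is extended to sets by summation.

An algorithm knows $m,k,\ell$ and learns $c(e)$ when $e$ arrives. It may evaluate the $f_i$ on sets formed from stored elements and the current element, and it must output stored elements. Memory is the maximum number of stored elements.

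The algorithm *has coefficient* $\rho$ on an instance if (2) holds in expectation for some optimal solution. Our lower bound applies to this weak requirement. Our algorithm satisfies (2) against every feasible solution.

## 3 Memory lower bound

Rewarded elements compete with useful elements for the $k$ places of each function. By sending the rewards last, we can switch an arbitrary collection of function classes on or off after the useful elements have passed.

Fix integers $q\ge12$ and $a\ge1$, and set

$$M=2^a,\quad z=6qa,\quad L=qz,\quad B=q^2,\quad k=B^L,\quad \ell=2k.$$

There are sets $J_1,\dots,J_M\subseteq[L]$ of size $z$ whose pairwise intersections have size at most $2z/q$. Indeed, split $[L]$ into $z$ groups of size $q$, and let each set take a random point of each group. An intersection is binomial with mean $6a$, so it exceeds $12a$ with probability at most $e^{-2a}$. There are fewer than $4^a$ pairs.

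The instance has a hidden index $x^*\in[M]$ and three ingredients.

- **Items.** The stream starts with the items $(x,p)\in[M]\times[k]$, each of cost zero. The items with first coordinate $x$ form *bundle* $x$.
- **Functions.** For each class $j\in[L]$, split $[k]$ into blocks of size $B^j$. Each block has $k/B^j$ identical additive functions. They give $(x,p)$ the value $B^j$ if $j\in J_x$ and $p$ lies in the block, and zero otherwise. There are also $zk$ identically zero functions.
- **Bonuses.** The stream ends with a set $R$ of $k$ elements of zero utility. Their rewards are $r_1=2$ and, for $B^{j-1}<s\le B^j$,
$$r_s=\begin{cases}2B^{j-1},&j\in J_{x^*},\\ 2B^j,&j\notin J_{x^*}.\end{cases}$$

The sequence $r_s$ is non-decreasing, and nothing else depends on $x^*$. Class $j$ has $(k/B^j)^2$ functions. An item of bundle $x$ has total value $k$ for each class in $J_x$. Moreover, $k\le m\le k^2$, $n\le k^2$, and we may take $\Delta=k^3$.

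**Lemma 1.** If $|S|\le\ell$ and $S$ contains $\nu(S)$ items of bundle $x^*$, then
$$mG(S)\le m\,r(R)+zk\,\nu(S)+5zk^2/q.$$

*Proof.* A second-stage set with $t$ items has reward at most $r(R)-\sum_{s\le t}r_s$. We bound each function's excess over $r(R)$. The zero functions have none.

If $j\notin J_{x^*}$, then $r_s>B^j$ for $s>B^{j-1}$. A function of class $j$ therefore has excess at most $B^{2j-1}$. These classes contribute at most $Lk^2/B=zk^2/q$ in total.

For the other classes, bound the excess by $f_i(S)$. An item of bundle $x^*$ contributes $zk$. Each of the at most $2k$ other items contributes at most $2zk/q$. ∎

**Lemma 2.** For $12/q\le\rho\le1$, every optimal solution satisfies
$$\sum_i[\rho f_i(S_i^*)-c(S_i^*)]\ge m\,r(R)+(\rho-1/q)zk^2.$$

*Proof.* First, $R\subseteq S^*$. Otherwise, adding a missing bonus gains at least $2zk$ from the zero functions, while removing an item to make room loses at most $zk$.

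Suppose that function $i$ has class $j$ and that $S_i^*$ contains $t\ge1$ items. Its other elements are $k-t$ bonuses of largest reward. By optimality, each of its items has value at least $r_t$. Hence each has value $B^j$, and $r_t\le2B^{j-1}$. It follows that
$$r(S_i^*)\ge r(R)-(2/B)f_i(S_i^*).$$
This also holds for functions using no items, including the zero functions.

Now take $R$ together with bundle $x^*$, and let each function whose class lies in $J_{x^*}$ use its whole block. This solution has total excess at least $(1-2/B)zk^2$. Since $r(S_i^*)\le r(R)$, we get $\sum_if_i(S_i^*)\ge(1-2/B)zk^2$. Finally, $(\rho-2/B)(1-2/B)\ge\rho-1/q$. ∎

**Theorem 1.** Let $12/q\le\rho\le1$. A randomized one-pass algorithm with coefficient $\rho$ on all $M$ instances above stores at least
$$\frac{\rho\ell M}{4}\ \ge\ \frac{\rho\ell}{4}\,m^{1/(24q^2\log_2q)}$$
elements. In particular, one may take $q=\lceil12/\rho\rceil$ and any $a\ge1$.

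*Proof.* Choose $x^*$ uniformly. Lemmas 1 and 2 give $\mathbb E\,\nu(S)\ge(\rho-6/q)k\ge\rho k/2$. The items stored just before the first bonus are independent of $x^*$. With memory $\mu$, this gives $\mathbb E\,\nu(S)\le\mu/M$. The second inequality follows from $m\le k^2=q^{24q^2a}$. ∎

**Corollary 1.** Every one-pass semi-streaming algorithm has coefficient $O(\log\log m/\sqrt{\log m})$ on some instances with arbitrarily large $m$.

*Proof.* Suppose it stores $O(\ell\log^D(nm\Delta))$ elements, where $D\ge1$. Take $a=\lceil(3D+1)\log_2q\rceil$. Both $\log m$ and $\log(nm\Delta)$ are $\Theta(q^2\log^2q)$, so the memory is $o(\ell q^{3D})$. By Theorem 1, the coefficient $12/q$ needs at least $3\ell q^{3D}$ elements. ∎

**Corollary 2.** Theorem 1 and Corollary 1 hold with $c\ge0$ if second-stage sets must have exactly $k$ elements.

*Proof.* The optimal sets in Lemma 2 already have exactly $k$ elements, so both lemmas remain valid. Add $2k$ to every cost. This makes the costs non-negative and lowers both sides of (2) by $2k^2$. ∎

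**Remark.** Compression does not avoid the bound. Give each item an independent uniform label in $[k]$, which must be reported when the item is output. Fix the algorithm's coins and a reachable memory state before the bonuses. Over all $x^*$, this state predicts at most $2kM$ labels in the respective bundles $x^*$. The number $Y$ of correct predictions satisfies $\mathbb E\,2^Y\le(1+1/k)^{2kM}\le2^{3M}$. The expected maximum of $Y$ over $2^\mu$ states is therefore at most $\mu+3M$. Hence at least $\rho kM/2-3M$ bits are needed.

## 4 Threshold-based algorithm for signed regularizers

From now on, $\ell\ge2k$. All $f_i(T)$ and $c(e)$ are integers of absolute value at most a known $\Delta\ge2$. The notation of Section 3 is no longer in use. Fix an integer $h\ge1$ and put $N=\lceil\log_2(mk)\rceil+3$.

### 4.1 Removing the sign

Keep a *reserve* $R$, initially $k$ dummy elements with zero cost and zero marginal utility. When an element arrives, add it to $R$ and *release* an element of smallest reward.

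Let $\pi_t$ be the smallest reward left in $R$ after step $t$, with $\pi_0=0$. This sequence is non-decreasing. Let $r_1\le\dots\le r_k$ be the final rewards in $R$, and put $\pi=r_1$. For a released element $e$ and for $s\le k$, define

$$d(e)=\pi-r(e)\ge0,\qquad p_s=r_s-\pi,\qquad \phi(s)=p_1+\dots+p_s.$$

The function $\phi$ is convex. For any set $T$ of at most $k$ released elements,

$$\max_{R'\subseteq R,\ |R'|\le k-|T|}r(T\cup R')=r(R)-d(T)-\phi(|T|).\tag{3}$$

So we face non-negative costs $d$ and a size penalty $\phi$, both known only at the end.

The costs can be estimated in advance. Inside $[0,2^{\lceil\log_2(\Delta+1)\rceil})$, call a dyadic integer interval $[a,a+2^j)$ *admissible* if $a-\pi_t\ge2^j-1$. The maximal admissible intervals cover all possible values of $\pi$. Each satisfies $a-\pi_t<3\cdot2^j-1$, so there are at most two of each length.

We run one copy of the procedure below for each maximal interval. When $\pi_t$ increases, every new maximal interval lies in an old one and inherits its state. The copy for interval $I$ receives a released element $e$ with the estimate $\hat d(e)=\max I-r(e)$. Since $r(e)\le\pi_t$, the copy whose final interval contains $\pi$ has always received estimates with

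$$d(e)\le\hat d(e)\le2d(e).\tag{4}$$

Each copy tries, in parallel, all powers of two $v\in[1,m\Delta]$ as guesses of the total utility.

### 4.2 Cells and records

A *cell* is a pair $\xi=(b,s)$ of powers of two with $v/(4m)\le b\le v$ and $1\le s\le k$. It represents the aim of reaching utility $b$ with about $s$ elements. We call $b$ its *row* and $s$ its *size*. There are at most $N$ rows and at most $N$ cells per row. Put

$$f_{i,b}=\min\{f_i,b\},\qquad\theta_\xi(e)=4\hat d(e)+\frac b{16s}.$$

A *table* holds an initially empty set $T_{i,\xi}$ for every function and cell. The *gain* $\gamma_{i,\xi}(e)$ equals $f_{i,b}(e\mid T_{i,\xi})$ if this is at least $\theta_\xi(e)$, and is zero otherwise.

Making a *record* of $e$ means storing $e$, adding it to some sets $T_{i,\xi}$ where its gain is positive, and noting those gains. An element may have several records. The gains recorded for $(i,\xi)$ sum to $f_{i,b}(T_{i,\xi})\le b$.

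A *profile* $\psi$ consists of one cell $(b,\psi(b))$ in each row. A cell $(b,s)$ is *below* $\psi$ if $s\le\psi(b)$. Call $(b,s)$ *affordable* if $p_s\le b/(64s)$. Since $0=p_1\le p_2\le\cdots$, the affordable cells are exactly those below one profile $\psi^*$. The algorithm does not know $\psi^*$ during the pass.

### 4.3 The tracker and the sieves

The *tracker* estimates the scale of each function, so that the same utility is not counted in too many rows. It has its own table. Set $\eta=1/(3\sqrt N)$ and $\tau_0=v/(32\ell)$.

A tracker record *supports* $\psi$ if its gains in cells below $\psi$ sum to at least $\eta\tau_0$. A profile is *open* while fewer than $N^2\ell$ records support it. On receiving $e$, the tracker repeats the following step for as long as possible. It chooses an open profile $\psi$ with

$$\sum_i\max_{\xi\in\psi}\gamma_{i,\xi}(e)\ge\tau_0,$$

and makes a record that uses one maximizing cell for each $i$ with positive gain. Function $i$ becomes *eligible* for $\xi=(b,s)$ once $f_{i,b}(T_{i,\xi})\ge b/4$ in the tracker's table.

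The remaining work is done by sieves. Put

$$C=\lfloor N^{1/h}\rfloor+1,\qquad\kappa=\lceil\log_2N^2\rceil,\qquad P=4(\kappa+1).$$

For every $t_0\in[N]$, in parallel, put

$$y=\frac{v}{16(1+\ln N)t_0P^h},\qquad u=\frac{\ell P^h}{t_0},\qquad\tau=\frac yu.$$

A *sieve* has a set $\mathcal C$ of cells, a threshold $\tau'$ and its own table. A cell is *full* once its recorded gains, summed over all functions, reach $y$. Let $\Gamma_\xi(e)$ be the sum of $\gamma_{i,\xi}(e)$ over the functions currently eligible for $\xi$.

On receiving $e$, the sieve picks in each row a non-full cell of $\mathcal C$ maximizing $\Gamma_\xi(e)$, if there is one. If the picked cells satisfy

$$\sum_\xi\min\{y,\Gamma_\xi(e)\}\ge\tau',$$

it makes one record, using all picked cells and all their eligible functions with positive gain. It repeats until the test fails. Over all records, a cell contributes less than $2y$ to the left side. Hence

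$$\text{a sieve makes at most }2y|\mathcal C|/\tau'\text{ records.}\tag{5}$$

We run a *singleton sieve* with threshold $\tau/\sqrt N$ for each cell. We also run a tree of sieves with threshold $\tau$, whose root has level $h$ and contains all cells.

In a sieve of level $j$, a full cell is *dominated* if its row contains at least $C^{j-1}$ full cells of no larger size, counting itself. If $j\ge2$ and processing $e$ has filled a cell, the sieve starts one child of level $j-1$. The child's cells are those currently full and not dominated. It has an empty table, and it receives $e$ and all later elements. Thus a level-$j$ sieve has fewer than $C^j$ cells per row and at most $N^2$ children.

**Algorithm 1** Reserve-and-sieve

1. For each arriving element:
   1. Update $R$, obtain the released element $e$, and update the interval copies.
   2. In every copy and for every $v$, pass $e$ to the tracker.
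   3. For every $t_0$, then pass $e$ to the singleton sieves and down the tree.
2. Return a set $S$ of at most $\ell$ real elements, stored or in $R$, that maximizes $G$.

## 5 Theoretical analysis

We first bound the size of the tracker, although the number of profiles may be exponential in $N$.

**Lemma 3.** A tracker makes at most $3N^{14}\ell$ records.

*Proof.* Color the records greedily with $N^2\ell$ colors, so that no record has the color of an earlier record supporting its profile. This is possible because that profile was open.

Fix one color. For a record $x$ with profile $\psi_x$, let $\mu_x$ be its vector of total gains per cell, normalized to a probability distribution. It is supported on $\psi_x$, and

$$\mu_{x'}(\text{cells below }\psi_x)<\eta\quad\text{whenever }x'\text{ precedes }x.\tag{6}$$

Call $x$ *heavy* if $\mu_x(\xi)\ge\eta$ for some cell $\xi$. By (6), two heavy records cannot share such a cell. So at most $N^2$ records are heavy.

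Suppose there are $2^g$ other records, where $g=\lfloor16\ln N\rfloor+1$. Place them in time order at the leaves of a complete binary tree. Give each node the average distribution of its leaves.

If the two children of a node have total variation distance at least $1/2$, then by Pinsker's inequality the node's entropy exceeds their average entropy by at least $1/8$ nat. The root has entropy at most $2\ln N<g/8$. Hence some node has children $\mu',\mu$, with $\mu'$ on the left, such that $\sum_\xi\min\{\mu'(\xi),\mu(\xi)\}>1/2$.

Let $\omega_b$ be the part of this sum in row $b$. Draw $\xi'\sim\mu'$ and $\xi\sim\mu$ independently. The probability that they share a row and that $\xi'$ has no larger size than $\xi$ is at least
$$\frac12\sum_b\omega_b^2>\frac1{8N}.$$

Now condition on the leaves $x'$ and $x$ from which they were drawn. The event requires $\xi'$ to be below $\psi_x$, which has probability less than $\eta$. It then requires $\xi$ to be the unique cell of $\psi_x$ in that row, which also has probability less than $\eta$. Since $\eta^2=1/(9N)$, this is a contradiction.

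Each color therefore has at most $N^2+2^g\le3N^{12}$ records. ∎

For the rest of the analysis, consider the copy whose final interval contains $\pi$. Define

$$W_i(X)=\max_{T\subseteq X,\ |T|\le k}[f_i(T)-\hat d(T)-\phi(|T|)],\qquad W=\sum_iW_i.$$

Let $A$ be the maximum of $W(X)$ over sets of at most $\ell-k$ elements stored by this copy.

**Lemma 4.** Every set $X$ stored by this copy satisfies $W(X)\le(1+2|X|/\ell)A$.

*Proof.* Assume $|X|>\ell-k$, since the claim is otherwise immediate. Let $T$ attain $W_i(X)$. The expression defining $W_i$ is submodular on subsets of $T$. Order $T$ and give each element its marginal value over its predecessors. These values sum to $W_i(X)$, and every subset of $T$ is worth at least the sum of its values. A uniformly random $(\ell-k)$-subset of $X$ thus has expected value at least $(\ell-k)W(X)/|X|$. Finally, $\ell-k\ge\ell/2$. ∎

The next lemma turns recorded gains into actual value.

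**Lemma 5.** Fix a function $i$, a table, and $K$ affordable cells in rows at most $b$. Take any set of records, each using at most one of these cells for $i$. Let $\Gamma$ be their total gain for $i$ in these cells. Sample the records independently with probability $p\le1/K$, and let $Y$ be the set of sampled elements. Then
$$\mathbb E\min\{b,W_i(Y)\}\ge p\Gamma/68.$$

*Proof.* Put $f=f_{i,b}$ and start with $T=\emptyset$. Scan the cells $\xi=(b',s)$ in non-increasing order of $b'/s$, and scan the chosen records of each. A record of $e$ *offers* $f(e\mid T)$ if $|T|<s$ and $f(e\mid T)\ge\theta_\xi(e)/2$. Otherwise it offers zero. Add $e$ to $T$ if the record is sampled and its offer is positive.

An addition costs at most $\hat d(e)+p_s\le\theta_\xi(e)/4$, which is at most half its offer. From now on let $T$ be the final set. Then $\min\{b,W_i(Y)\}\ge f(T)/2$. Each offer is independent of its own sampling decision, so $\mathbb Ef(T)$ is $p$ times the expected sum of all offers.

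Let $E_\xi$ and $g_\xi$ be the elements and total gain of the chosen records for $(i,\xi)$. Submodularity and the definition of gains give
$$f(E_\xi)\ge g_\xi\ge\theta_\xi(E_\xi),\qquad g_\xi\le b'.$$

If fewer than $s$ elements have been added when the scan of $\xi$ ends, its offers sum to at least
$$\sum_{e\in E_\xi}[f(e\mid T)-\theta_\xi(e)/2]\ge g_\xi/2-f(T).$$
Otherwise, by the scanning order, $s$ elements have each added at least $b'/(32s)$. Then $f(T)\ge g_\xi/32$.

In both cases the offers of $\xi$ sum to at least $g_\xi/2-16f(T)$. Hence $\mathbb Ef(T)\ge p\Gamma/2-16pK\,\mathbb Ef(T)$, which gives $\mathbb Ef(T)\ge p\Gamma/34$. ∎

Now fix comparison sets $O_i$ of at most $k$ released elements each. Assume that their union $O$ has size at most $\ell$, that $\sum_if_i(O_i)>0$, and that

$$f_i(O_i)\ge256\,[\hat d(O_i)+\phi(|O_i|)]\quad\text{for all }i.\tag{7}$$

Consider the guess with $v\le\sum_if_i(O_i)<2v$. Call $i$ *relevant* if $f_i(O_i)\ge v/(2m)$. For relevant $i$, round $f_i(O_i)$ down to a power of two $b_i$, and let $\xi_i$ be the cell of $\psi^*$ in row $b_i$. Then $\sum b_i\ge v/4$.

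Order $O_i$, and give each $o\in O_i$ the weight
$$w_i(o)=\max\{0,\ f_{i,b_i}(o\mid\text{its predecessors in }O_i)-\theta_{\xi_i}(o)\}.$$
All other weights, including those of irrelevant functions, are zero.

**Lemma 6.** Let $i$ be relevant.

(a) $w_i(O)\ge23b_i/32$.

(b) Let $Z\subseteq O$. In any table, suppose that the gain of each $o\in Z$ is evaluated at a moment when $T_{i,\xi_i}\subseteq T$. Then $w_i(Z)\le f_{i,b_i}(T)+\sum_{o\in Z}\gamma_{i,\xi_i}(o)$.

*Proof.* (a) Let $t=|O_i|$, and let $s$ be the largest power of two not exceeding $\lceil t/2\rceil$. Then $s\le t<4s$. By (7), $\hat d(O_i)+\phi(t)\le b_i/128$. Thus $p_s\le2\phi(t)/t\le b_i/(64s)$, and so $\psi^*(b_i)\ge s$. It follows that $\theta_{\xi_i}(O_i)\le b_i/32+b_i/4$. The marginal values defining $w_i$ sum to $b_i$.

(b) We may delete the elements of weight zero from $Z$. Submodularity then gives $w_i(Z)\le f_{i,b_i}(Z)-\theta_{\xi_i}(Z)$. It also gives $f_{i,b_i}(o\mid T)\le\theta_{\xi_i}(o)+\gamma_{i,\xi_i}(o)$ for each $o\in Z$. Combine these with $f_{i,b_i}(Z)\le f_{i,b_i}(T)+\sum_{o\in Z}f_{i,b_i}(o\mid T)$. ∎

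Call a pair $(i,o)$ *late* if $i$ is relevant and is eligible for $\xi_i$ just after the tracker processes $o$. Let $w(Z,\xi)$ be the total weight of the late pairs with $o\in Z$ and $\xi_i=\xi$.

**Lemma 7.** Either $A=\Omega(v/\sqrt N)$, or $\sum_{\xi\in\psi^*}w(O,\xi)\ge v/16$.

*Proof.* Suppose that $\psi^*$ is not open at the end. Take $N^2\ell$ supporting records and sample each with probability $N^{-2}$. Summing Lemma 5 over all functions gives $\mathbb EW(Y)\ge\ell\eta\tau_0/68$. Since $\mathbb E|Y|\le\ell$, Lemma 4 gives $\mathbb EW(Y)\le3A$. This is the first alternative.

Otherwise, $\sum_{i\text{ relevant}}\gamma_{i,\xi_i}(o)<\tau_0$ after the tracker processes each $o$. For each relevant $i$, apply Lemma 6(b) to its pairs that are not late, with $T$ the tracker's set just after the last of them. Their total weight is at most $\sum b_i/4+\ell\tau_0$. By Lemma 6(a), the late weight is at least $\frac{15}{32}\cdot\frac v4-\frac v{32}\ge\frac v{16}$. ∎

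Eligibility also limits double counting across rows. Let $\bar b_i$ be the largest row in which $i$ ever becomes eligible for an affordable cell, or zero if there is none. Define the monotone functions

$$U_b(X)=\sum_{i:\ \bar b_i\ge b}\min\{b,W_i(X)\}.$$

**Lemma 8.** Every set $X$ stored by this copy satisfies $\sum_bU_b(X)\le O(\log N)\,(1+|X|/\ell)A$.

*Proof.* Let $X_0$ be the tracker's elements. Lemma 5 with $K=p=1$ gives $\bar b_i\le272W_i(X_0)$. By Lemmas 3 and 4,
$$\sum_i\bar b_i\le272(1+6N^{14})A.$$
Put $J=\lceil\log_2(544(1+6N^{14}))\rceil$. For function $i$, the $J$ largest rows not exceeding $\bar b_i$ contribute at most $JW_i(X)$. The remaining rows contribute at most $2^{1-J}\bar b_i$. Thus $\sum_bU_b(X)\le JW(X)+A$, and Lemma 4 finishes the proof. ∎

We turn to the sieves. Given a sieve and a set $Z\subseteq O$ of elements that it processes, let $Z_\xi$ consist of those after whose processing $\xi$ is still not full.

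**Lemma 9.** In a sieve with threshold $\tau'$, all but at most $|Z|\tau'/y$ cells $\xi\in\mathcal C\cap\psi^*$ satisfy $w(Z_\xi,\xi)<2y$.

*Proof.* Evaluate each element's gains just after it is processed. The test then fails, and $\psi^*$ has one cell per row. Therefore
$$\sum_{\xi\in\mathcal C\cap\psi^*}\ \sum_{o\in Z_\xi}\min\{y,\Gamma_\xi(o)\}\le|Z|\tau'.$$
Apart from at most $|Z|\tau'/y$ cells, the inner sum is less than $y$, and hence $\sum_{o\in Z_\xi}\Gamma_\xi(o)<y$. For such a cell, apply Lemma 6(b) to the late pairs, using the table just after the last element of $Z_\xi$. Their gains are all counted in $\Gamma_\xi$, and the cell's recorded gains at that moment total less than $y$. ∎

**Lemma 10.** Consider a sieve of level $j$, a set $Q\subseteq\mathcal C\cap\psi^*$ of $t\ge1$ cells, and a set $Z\subseteq O$ of elements that it processes. Suppose that
$$|Z|\le tu/P^j\qquad\text{and}\qquad w(Z,\xi)\ge P^jy\quad\text{for all }\xi\in Q.$$
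Then there is a random set $X$ of elements stored by this copy such that
$$\mathbb E|X|\le2C\sqrt N\,tu,\qquad\mathbb E\sum_{(b,s)\in Q}U_b(X)\ge\frac{ty}{68P^j}.$$

*Proof.* We use induction on $j$ and distinguish three cases.

*Case 1: $t\le\sqrt N$.* Apply Lemma 9 to the singleton sieve of each $\xi\in Q$. There is no exceptional cell, because $|Z|\tau/(y\sqrt N)<1$. Since $w(Z,\xi)>2y$, the cell becomes full. Let $X$ contain all elements of these $t$ sieves. By (5), $|X|\le2\sqrt N\,tu$. Lemma 5 with $K=p=1$ gives $U_b(X)\ge y/68$ in each row of $Q$.

*Case 2: $t>\sqrt N$, and at least $t/4$ cells of $Q$ are dominated at the end.* Sample the records of the level-$j$ sieve with probability $C^{1-j}$. By (5),
$$\mathbb E|X|\le2uNC\le2C\sqrt N\,tu.$$
The row $b$ of a dominated cell of $Q$ contains $C^{j-1}$ full affordable cells. Each record uses at most one of them. Lemma 5, summed over the functions with gains in these cells, gives $\mathbb EU_b(X)\ge y/68$. This suffices because $P\ge4$.

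*Case 3: neither case applies.* Lemma 9 has at most $t/P^j\le t/4$ exceptions in $Q$. So at least $t/2$ cells of $Q$ are neither exceptional nor dominated at the end. Each of them becomes full and satisfies
$$w(Z\setminus Z_\xi,\xi)\ge P^jy/2.$$
At level 1 every full cell is dominated, so $j\ge2$.

The creation times of the children cut the stream into epochs. Epoch $a$ begins with the element that creates child $a$ and ends just before the next creation, or with the stream. Append empty epochs to obtain exactly $2^\kappa$ of them.

For each cell above, $Z\setminus Z_\xi$ is the part of $Z$ in a suffix of the epochs, starting with the epoch in which $\xi$ becomes full. This suffix is a union of at most $\kappa+1$ dyadic intervals. Assign $\xi$ to one that carries weight at least
$$\frac{P^jy}{2(\kappa+1)}\ge P^{j-1}y.$$
There are $\kappa+1$ possible lengths, so at least $2t/P$ cells are assigned to intervals of one length. Keep only these intervals, which are pairwise disjoint.

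For such an interval $I$, let $Q_I$ be its cells and $Z_I$ its part of $Z$. The child created at the start of $I$ processes all of $Z_I$. It also contains $Q_I$: those cells were full at that time, and they were not dominated because domination is permanent.

Discard the intervals with $|Z_I|>|Q_I|u/P^{j-1}$. They hold at most $P^{j-1}|Z|/u\le t/P$ cells, so at least $t/P$ cells remain. Apply the induction hypothesis to each remaining pair $(Q_I,Z_I)$, and let $X$ be the union of the resulting sets. The sets $Q_I$ are disjoint and each $U_b$ is monotone, so both bounds follow by summation. ∎

We can now prove the guarantee.

**Theorem 2.** Let $\ell\ge2k$, let the data be integers bounded in absolute value by $\Delta$, and let $c$ have arbitrary signs. For $\varepsilon\in(0,1]$, Algorithm 1 with $h=\lceil2/\varepsilon\rceil$ returns a set $S$ such that, for every feasible solution $(S',\{S_i'\})$,
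$$G(S)\ge\frac1m\sum_i[\rho f_i(S_i')-c(S_i')],\qquad\rho=\Omega_\varepsilon\big(N^{-1/2-\varepsilon}\big).$$

*Proof.* We first show that comparison sets satisfying (7) obey

$$A\ge\sigma\sum_if_i(O_i),\qquad\sigma=\Omega_\varepsilon\big(N^{-1/2-\varepsilon}\big).\tag{8}$$

This is immediate if the sum is zero or the first alternative of Lemma 7 holds. Otherwise, sort the at most $N$ numbers $w(O,\xi)$, $\xi\in\psi^*$, in decreasing order. For some $t_0$, the first $t_0$ of them are each at least
$$\frac{v}{16(1+\ln N)t_0}=P^hy,$$
since otherwise their sum would be less than $v/16$. Also $|O|\le\ell=t_0u/P^h$. Lemma 10 applies to the root for this $t_0$. Together with Lemma 8, it gives
$$\frac{v}{1088(1+\ln N)P^{2h}}\le O(\log N)\,\big(1+2C\sqrt NP^h\big)A.$$
Hence $A=\Omega_h\big(v/(N^{1/2+1/h}\log^{3h+2}N)\big)$, which proves (8). We may assume $\sigma\le1/256$.

Now take any feasible solution. Put $O_i'=S_i'\setminus R$ and $D_i=d(O_i')+\phi(|O_i'|)\ge0$. Let $O_i=O_i'$ if this set satisfies the inequality in (7), and let $O_i=\emptyset$ otherwise. By (4) and (8),
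$$A\ge\sigma\sum_i[f_i(O_i')-512D_i].$$

Deleting dummies changes no value, so we may use them in candidate summaries. By (3) and monotonicity, $R$ together with a set attaining $A$ shows that $mG(S)\ge m\,r(R)+A$. The reserve alone shows that $mG(S)\ge m\,r(R)+\sum_if_i(R)$. Average these bounds and use $f_i(S_i')\le f_i(O_i')+f_i(R)$ to obtain
$$mG(S)\ge\sum_i\Big[\frac\sigma2f_i(S_i')+r(R)-D_i\Big].$$
By (3), $r(R)-D_i\ge-c(S_i')$. Take $\rho=\sigma/2$. ∎

**Corollary 3.** Algorithm 1 makes one pass and stores at most $\ell\,N^{O(1/\varepsilon)}\log^2(m\Delta)$ elements.

*Proof.* There are $O(\log\Delta)$ copies, $O(\log(m\Delta))$ guesses $v$, and $N$ guesses $t_0$. Each combination has $O(N^{2h})$ sieves. By (5), each sieve stores at most $2N^2\ell P^h$ elements. Lemma 3 bounds the trackers, and the reserve has $k$ elements. ∎

## 6 Conclusion

A constant guarantee of the form proposed in [2] cannot be extended, in one semi-streaming pass, to signed regularizers or to second-stage sets of fixed size. For signed regularizers with $\ell\ge2k$ and bounded integer data, the best coefficient decays as a power of $\log mk$ with exponent $1/2$.

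The lower bound uses the fact that (2) keeps the regularizer with coefficient one. It does not determine the best constant for $c\ge0$ and $|T|\le k$. We also leave open whether the guarantee of Theorem 2 can be reached in polynomial time or for $\ell<2k$, and whether the loss $N^\varepsilon$ can be removed.

## References

1. Balkanski E, Mirzasoleiman B, Krause A, Singer Y. Learning sparse combinatorial representations via two-stage submodular maximization. In: Proceedings of ICML, 2016. 2207–2216
2. Yang R Q, Xu D C, Guo L K, Zhang D M. Regularized two-stage submodular maximization under streaming. Sci China Inf Sci, 2022, 65: 140602
3. Sviridenko M, Vondrák J, Ward J. Optimal approximation for submodular and supermodular optimization with bounded curvature. Math Oper Res, 2017, 42: 1197–1218
4. Feldman M. Guess free maximization of submodular and linear sums. In: Proceedings of WADS, 2019. 380–394
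5. Stan S, Zadimoghaddam M, Krause A, Karbasi A. Probabilistic submodular maximization in sub-linear time. In: Proceedings of ICML, 2017. 3241–3250
6. Mitrovic M, Kazemi E, Zadimoghaddam M, Karbasi A. Data summarization at scale: a two-stage submodular approach. In: Proceedings of ICML, 2018. 3593–3602
7. Bodek K, Feldman M. Maximizing sums of non-monotone submodular and linear functions: understanding the unconstrained case. 2022. arXiv:2204.03412
8. Kazemi E, Minaee S, Feldman M, Karbasi A. Regularized submodular maximization at scale. In: Proceedings of ICML, 2021. 5356–5366
9. Nikolakaki S M, Ene A, Terzi E. An efficient framework for balancing submodularity and cost. In: Proceedings of KDD, 2021. arXiv:2002.07782
10. Badanidiyuru A, Mirzasoleiman B, Karbasi A, Krause A. Streaming submodular maximization: massive data summarization on the fly. In: Proceedings of KDD, 2014. 671–680
11. Feldman M, Norouzi-Fard A, Svensson O, Zenklusen R. The one-way communication complexity of submodular maximization with applications to streaming and robustness. J ACM, 2023. arXiv:2003.13459
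12. Hajiaghayi M, Mittal D, Monemizadeh M. Optimal streaming submodular maximization over matroids and knapsacks. 2026. arXiv:2612.11684
13. Russo D, Van Roy B. Eluder dimension and the sample complexity of optimistic exploration. In: Proceedings of NIPS, 2013
14. Drucker A. High-confidence predictions under adversarial uncertainty. ACM Trans Comput Theory, 2013, 5(3)
15. Qiao M, Valiant G. A theory of selective prediction. In: Proceedings of COLT, 2019
16. Calinescu G, Chekuri C, Pál M, Vondrák J. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J Comput, 2011, 40: 1740–1766
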